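# Extremal dependence of scores of discretely observed curves: identifiability and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the extremal dependence of two functional principal component scores can be estimated when each of $n$ curves is recorded, without noise, at $m$ independent uniform points. The curves are regularly varying with index $\alpha>2$ and a polynomial remainder, their normalized shapes lie in a sufficiently large Hölder ball of order $s$, and the relevant eigenvalues are separated. Two points per curve identify the principal components. In contrast, the extremal dependence measure (EDM) of the scores is identified over this class if and only if $\alpha$ is an even integer and $m\ge\alpha$. Its quadrant components are never identified. Set $\beta=\alpha$ for the EDM with $\alpha$ not even, and $\beta=1$ for a quadrant component. The irreducible error has exact order $m^{-\beta(s+1)}$, and the minimax risk has exact order $k^{-1/2}+\{m^{2s+1}\min(m,\log n)\}^{-\beta/2}$, where $k$ is the effective number of extreme curves. The latter holds for all $s>0$ if the principal components are known, and for $s>\beta/(\beta+4)$ if they are estimated. The estimators use the parameters of the class.

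*AMS subject classifications:* primary 62G32; secondary 62C20, 62R10.

*Keywords:* Extremal dependence, Functional scores, Minimax rate, Regular variation, Sparse functional data.

## 1. Introduction

We begin with a summary of the results, leaving the precise assumptions to Section 3. Let $X=\sum_l\xi_lv_l$ be the Karhunen–Loève expansion of a random function with tail index $\alpha>2$ and smoothness $s$. The $v_l$ are the functional principal components (FPCs) and the $\xi_l$ are the scores. Each of $n$ independent copies of $X$ is seen at only $m$ random points, and we wish to estimate the extremal dependence of $\xi_j$ and $\xi_{j'}$. Theorem 1 determines when this is possible with fixed $m$, and how large an error remains otherwise. Theorem 2 gives the minimax rate jointly in $n$ and $m$, including the logarithmic factor. Corollary 1 gives the number of points per curve that is necessary and sufficient to attain the rate for complete curves.

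Our starting point is the work of Kim and Kokoszka [10]. They applied the extremal dependence measure (EDM) of Resnick [18] and Larsson and Resnick [13] to scores, and proposed to split it into four quadrant components. Their central question is whether extremal dependence can be recovered although the scores are unobservable. In their setting the curves are complete and only the FPCs are unknown. For real data there is a second obstacle: a score is an integral, and finitely many values of a curve do not determine it. Other work on extremes in Hilbert spaces includes Kokoszka et al. [12], Clémençon et al. [4], and Kim and Kokoszka [11].

For means and covariances, the second obstacle is well understood. Pooling across curves gives consistent estimators with bounded $m$, and the transition from sparse to dense sampling is known; see Yao et al. [24], Hall et al. [6], Cai and Yuan [3], and Yan and Yao [23]. For extremes, Drees et al. [5] and Pere et al. [17] give sufficient conditions under which a fine grid makes the approximation of each curve harmless. Zhang et al. [25] study minimax estimation of the angular measure of fully observed vectors. We know of no earlier lower bound on the cost of discretization for the extremal dependence of scores.

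The answer differs from the second-order theory in three ways. First, unless $\alpha$ is an even integer, no bounded number of points suffices for any nontrivial continuous moment of the angular measure. Second, pooling still gains a great deal when $m$ grows. Third, the quadrant components are polynomially harder to estimate than their sum. For example, take $s=1$, $\alpha=3$ and $k$ effective extremes. The interpolation error $m^{-s}$ falls below $k^{-1/2}$ only when $m\ge k^{1/2}$. Up to logarithms, the optimal requirement is $m\approx k^{1/9}$ for the EDM and $m\approx k^{1/3}$ for a quadrant component.

Several of our tools have precedents. Polynomial approximation and moment matching for nonsmooth functionals go back to Lepski et al. [14] and Cai and Low [2]. The closest results are those of Tian et al. [20] and Vinayak et al. [22] on binomial mixtures, whose rate formally equals our discretization term with $s=0$ and $\beta=1$. We use the Poisson product estimator, see Beskos et al. [1], and a tail correction in the spirit of Peng [16]. The exponent $s+1$ also occurs in quantum integration, where the lower bound likewise rests on bump functions and polynomial degree; see Novak [15]. Lemma 3 below resembles the dual polynomials of Špalek [19].

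Section 2 defines the quantities to be estimated. Section 3 contains the assumptions, the estimator and the main results. Auxiliary lemmas are collected in Section 4, and the main results are proved in Section 5.

## 2. Regular variation and summaries of extremal dependence

We write $\|\cdot\|$ for the norm of $L^2[0,1]$, $|\cdot|$ for the Euclidean norm, and $\mathbb S$ for the unit circle. Let $X$ have mean zero and covariance operator $C$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenfunctions $v_l$. Fix $j<j'$ and set
$$\xi(x)=[\langle x,v_j\rangle,\langle x,v_{j'}\rangle]^\top .$$

Suppose that $X$ is regularly varying in the sense of Hult and Lindskog [9]. Its exponent measure $\nu$ has the form
$$\int g\,d\nu=\int\!\!\int_0^\infty g(r\theta)\,\alpha r^{-\alpha-1}\,dr\,\Lambda(d\theta), \tag{1}$$
where $\Lambda$ is a finite measure on the unit sphere of $L^2$. For a continuous $f:\mathbb S\to\mathbb R$, define
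$$h_f(z)=|z|^\alpha f(z/|z|),\qquad h_f(0)=0,\qquad I(h)=\int h(\xi(\theta))\,\Lambda(d\theta).$$
In particular, $h_1(z)=|z|^\alpha$. If $I(h_1)>0$, then $\xi(X)$ is regularly varying, with an angular probability measure $\Gamma$. Integrating over $r>1/|\xi(\theta)|$ in (1) gives
$$D_f:=\int_{\mathbb S}f\,d\Gamma=\frac{I(h_f)}{I(h_1)}. \tag{2}$$
The EDM is $D_f$ for $f(a)=a_1a_2$. Its quadrant components are obtained by multiplying $a_1a_2$ by the indicator of a quadrant.

The weight $|\xi(\theta)|^\alpha$ in (2) cannot be dropped, although it is absent from Proposition 2 of [10]. For equal masses at $(1,0,0)$ and $(1,1,1)/\sqrt3$, the unweighted formula gives $1/4$. The EDM of the first two coordinates is instead $w/(2+2w)$, with $w=(2/3)^{\alpha/2}$. Our target is the bivariate EDM, the right-hand side of formula (13) in [10].

**Definition 1.** A function $f$ is *smooth* if it is nonconstant and infinitely differentiable. In this case $\beta=\alpha$. It is *kinked* if it is continuous, is infinitely differentiable on each of finitely many closed arcs covering $\mathbb S$, and has at least one jump in its first derivative. In this case $\beta=1$.

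The EDM corresponds to a smooth $f$, and each quadrant component to a kinked $f$.

## 3. Extremal dependence of scores of discretely observed functions

Let $X_1,\dots,X_n$ be i.i.d. copies of $X$. We observe
$$(T_{il},X_i(T_{il})),\qquad 1\le i\le n,\quad 1\le l\le m, \tag{3}$$
where the $T_{il}$ are i.i.d. uniform on $[0,1]$ and independent of the curves. Throughout, $n\ge3$ and $m\ge2$.

Fix $\alpha>2$, $s>0$, $\rho>0$ and $L>1$. With $p=\lceil s\rceil$, set
$$\|x\|_s=\max_{0\le l<p}\|x^{(l)}\|_\infty+\sup_{t\ne t'}\frac{|x^{(p-1)}(t)-x^{(p-1)}(t')|}{|t-t'|^{s-p+1}},\qquad \mathcal K=\{x:\|x\|_s\le L\|x\|\}.$$

**Assumption 1.** $\mathrm EX=0$, and $X\in\mathcal K$ almost surely.

This restricts the shapes of the curves but not their sizes. The next assumption is regular variation with a rate.

**Assumption 2.** There is a measure $\Lambda$ on the unit sphere of $\mathcal K$, of mass at most $L$ and with $I(h_1)\ge1/L$, such that
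$$\Big|r^\alpha\,\mathrm Eg(X/r)-\int g\,d\nu\Big|\le Lr^{-\rho},\qquad r\ge1, \tag{4}$$
for every $g:\mathcal K\to[-1,1]$ that is 1-Lipschitz for $\|\cdot\|$ and vanishes when $\|x\|\le1$.

**Assumption 3.** For $l\in\{j,j'\}$, we have $\inf_{l'\ne l}|\lambda_l-\lambda_{l'}|\ge1/L$ and $\int_0^1v_l\ge1/L$.

The last condition fixes the signs of the FPCs, on which the sign of the EDM depends. Let $\mathcal P$ be the class of laws satisfying Assumptions 1–3. Constants implied by $\lesssim$ and $\asymp$ depend only on $\alpha,s,\rho,L,j,j'$ and $f$. We assume throughout that $L\ge L_0$, where $L_0$ is a sufficiently large constant depending on the other parameters. Taking $g(x)=\min\{(\|x\|-1)^+,1\}$ in (4) shows that
$$\Pr(\|X\|\ge r)\lesssim r^{-\alpha},\qquad \mathrm E\|X\|^2\lesssim1. \tag{5}$$

For $P\in\mathcal P$, let $P^{(m)}$ be the law of the record of one curve in (3). The error that no sample size can remove is measured by
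$$\Delta_m(f)=\sup\{|D_f(P_+)-D_f(P_-)|:\ P_\pm\in\mathcal P,\ P_+^{(m)}=P_-^{(m)}\}.$$
We say that $D_f$ is identified if $\Delta_m(f)=0$.

**Theorem 1.** *The following hold over the class $\mathcal P$.*

*(i) The EDM is identified if and only if $\alpha$ is an even integer and $m\ge\alpha$.*

*(ii) If $\alpha$ is not an even integer and $f$ is continuous and nonconstant, then $\Delta_m(f)\gtrsim m^{-\alpha(s+1)}$.*

*(iii) If $f$ is kinked, or if $f$ is smooth and $\alpha$ is not an even integer, then*
$$\Delta_m(f)\asymp m^{-\beta(s+1)}.$$

We next consider finite samples. Define
$$\mathcal R_{n,m}(f)=\inf_{\widehat D}\sup_{P\in\mathcal P}\mathrm E|\widehat D-D_f(P)|,$$
where the infimum is over possibly randomized estimators based on (3). Let $\mathcal R^\circ_{n,m}(f)$ be the same quantity when $v_j$ and $v_{j'}$ are also revealed. Set
$$u=n^{1/(2\rho+\alpha)},\qquad k=nu^{-\alpha}=u^{2\rho},\qquad \tau=m^{-s-1/2}.$$
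Thus $u$ is a threshold, and about $k$ curves exceed it.

**Theorem 2.** *(i) Suppose that $f$ is kinked, or that $f$ is smooth and $\alpha$ is not an even integer. Then, uniformly in $n$ and $m$,*
$$\mathcal R^\circ_{n,m}(f)\asymp r_{n,m}:=k^{-1/2}+\{m^{2s+1}\min(m,\log n)\}^{-\beta/2}.$$
*If $s>\beta/(\beta+4)$, in particular if $s\ge1$, then also $\mathcal R_{n,m}(f)\asymp r_{n,m}$.*

*(ii) If $\alpha$ is an even integer and $m\ge\alpha$, then $\mathcal R^\circ_{n,m}\asymp k^{-1/2}$ for the EDM.*

**Corollary 1.** *Under the conditions of Theorem 2(i), with $s>\beta/(\beta+4)$ if the FPCs are unknown, the minimax rate for completely observed curves is $k^{-1/2}$. It is attainable from (3) with $m=m_n$ if and only if*
$$\liminf_{n\to\infty}\ m_n\,\big(k^{1/\beta}/\log n\big)^{-1/(2s+1)}>0.$$

The lower bounds remain valid if independent measurement errors are added to (3). We do not claim matching upper bounds in that case, nor adaptation to unknown $\alpha,s,\rho,L$.

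We now construct the estimator that attains $r_{n,m}$. Divide the curves into two halves, of sizes $n_1$ and $n_2$. From the design points of each curve form three groups $(T_l)$, $(T_l')$, $(T_l'')$, each of size $M=\lfloor m/3\rfloor$. We suppress the index of the curve.

*Pilot quantities.* Let $Qx(t)$ be the value at $t$ of the polynomial of degree less than $p$ that interpolates $x$ at the $p$ points $T_l$ nearest to $t$. Let $d(t)$ be twice the distance from $t$ to the farthest of these points. Set
$$S(x)=\Big\{\frac1M\sum_{l\le M}x(T_l)^2\Big\}^{1/2},\qquad G=\{\|x\|/2\le S(x)\le2\|x\|\ \text{ for all }x\in\mathcal K\}.$$
The event $G$ depends only on the first group of points. By Lemma 1 below, $\Pr(G)\ge1/2$ once $M$ is at least some constant $M_0\ge p$. For $M<M_0$ we have $r_{n,m}\asymp1$ and use the estimator zero. From now on the construction assumes $M\ge M_0$.

*Estimation of the FPCs.* Let $P_J$ be the orthogonal projection onto piecewise polynomials of degree less than $p$ on $J=\lceil(k/\tau^4)^{1/(2s+2)}\rceil$ equal intervals. Denote its kernel by $K_J$. Put
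$$X'=P_JQX+\frac1M\sum_{l\le M}(X-QX)(T_l')\,K_J(T_l',\cdot),$$
and define $X''$ in the same way from the third group. Choose a Lipschitz function $\psi$ such that
$$\psi=1\text{ on }[0,2],\qquad\psi=0\text{ on }[4,\infty),\qquad\int_0^\infty\{1-\psi(r)\}r^{1-\alpha}dr=0. \tag{6}$$
It overweights moderately large curves to compensate for discarding the largest ones. From the first half of the sample compute
$$\widehat C=\frac1{2n_1\Pr(G)}\sum 1_G\,\psi(S(X)/u)\,(X'\otimes X''+X''\otimes X').$$
Let $\hat v_j,\hat v_{j'}$ be orthonormal eigenfunctions for its $j$th and $j'$th largest eigenvalues, with nonnegative integrals. Write $V=[\hat v_j,\hat v_{j'}]^\top$ and $\hat\xi(x)=\int Vx$. If the FPCs are known, take $\hat v_l=v_l$.

*Estimation of $D_f$.* For a curve in the second half, set $x=X/u$. Draw an independent Poisson variable $\mathcal N$ with mean $\vartheta=M/e^2$. For $\omega\in\mathbb R^2$, define
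$$Z(\omega)=1_{\{\mathcal N\le M\}}\,e^{\mathrm i\omega^\top\hat\xi(Qx)}\prod_{l\le\mathcal N}\Big\{1+\frac{\mathrm i\,\omega^\top V(T_l')\,(x-Qx)(T_l')}{\vartheta}\Big\}.$$
This is a nearly unbiased estimator of $e^{\mathrm i\omega^\top\hat\xi(x)}$. For $h\in\{h_f,h_1\}$, let $H$ be the Fourier density given by Lemma 2 below, and set
$$\sigma^2=\frac{(8L)^2}{\vartheta}\int_0^1|V|^2d^{2s},\qquad \ell=\tfrac12\min(M,\log k),\qquad \hat h=\operatorname{Re}\int_{|\omega|\le\sqrt\ell/\sigma}Z(\omega)H(\omega)\,d\omega.$$
Fix a nonzero Lipschitz function $\phi\ge0$ supported in $[2,4]$. Summing over the second half, let
$$\widetilde I(h)=\frac{u^\alpha}{n_2}\sum1_G\,\phi(S(x))\,\hat h .$$
The estimator $\widehat D_f$ is $\widetilde I(h_f)/\widetilde I(h_1)$, clipped to $[-\|f\|_\infty,\|f\|_\infty]$. It is set to zero if the denominator vanishes.

## 4. Preliminary results

The first two lemmas are used for the upper bounds, and the remaining three for the lower bounds.

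**Lemma 1.** *For $x,y\in\mathcal K$ and each fixed $\gamma>0$,*
$$|x(t)-Qx(t)|\le\|x\|_s\,d(t)^s,\qquad\sup_t\mathrm E\,d(t)^\gamma\lesssim M^{-\gamma},\qquad \mathrm E|S(x)-S(y)|\le\|x-y\|.$$
*Moreover, $\Pr(G)\to1$ as $M\to\infty$.*

**Proof.** The difference between $x$ and the interpolating polynomial has $p$ zeros in an interval that contains $t$ and has length at most $d(t)$. By Rolle's theorem, each of its derivatives of order less than $p$ vanishes somewhere in this interval. The derivative of order $p-1$ differs from $x^{(p-1)}$ by a constant, so it is bounded there by $\|x\|_sd(t)^{s-p+1}$. Integrating $p-1$ times gives the first bound.

The variable $d(t)/2$ is stochastically dominated by the $p$th smallest of $M$ uniform variables, which gives the second bound. The third follows from $|S(x)-S(y)|\le S(x-y)$. Finally, $\{x^2:x\in\mathcal K,\|x\|=1\}$ is totally bounded in the supremum norm, so the law of large numbers holds uniformly over it. □

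**Lemma 2.** *Let $f$ be smooth or kinked, and let $h\in\{h_f,h_1\}$. There is an integrable function $H$ such that*
$$h(z)=\int e^{\mathrm i\omega^\top z}H(\omega)\,d\omega\quad(|z|\le8),\qquad\int_{|\omega|>t}|H|\lesssim(1+t)^{-\beta}\quad(t\ge0).$$

**Proof.** Choose a smooth radial function $\chi$, supported in an annulus, with $\sum_{l\ge0}\chi(2^lz)=1$ for $0<|z|\le8$. Put $g=\chi h$. By homogeneity, $h(z)=\sum_{l\ge0}2^{-l\alpha}g(2^lz)$ for $|z|\le8$. Let $A(t)$ be the integral over $|\omega|>t$ of the modulus of the Fourier transform of $g$. Termwise inversion gives a function $H$ with
$$\int_{|\omega|>t}|H|\lesssim\sum_{l\ge0}2^{-l\alpha}A(2^{-l}t). \tag{7}$$
If $g$ is smooth, then $A(t)\lesssim(1+t)^{-\alpha-1}$, and the right-hand side of (7) is $\lesssim(1+t)^{-\alpha}$.

Suppose that $h=h_f$ with $f$ kinked. Near an endpoint of an arc, rotate coordinates so that the corresponding ray lies on $z_2=0$. The two branches of $g$ extend smoothly across the ray and agree on it, so their difference is $z_2$ times a smooth function. By a partition of unity, $g$ is therefore a finite sum of functions in $C_c^\infty$ and rotations of functions $z_2^+g_1(z)$ with $g_1\in C_c^\infty$. Two integrations by parts in each variable bound the transform of $z_2^+g_1$ by a multiple of $(1+|\omega_1|)^{-2}(1+|\omega_2|)^{-2}$. Thus $A(t)\lesssim(1+t)^{-1}$. Since $\alpha>1$, the same bound holds for (7). □

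**Lemma 3.** *For every integer $q\ge1$, there are symmetric integer-valued random variables $Y_\pm$ with $|Y_\pm|\le2q$ and $\mathrm EY_\pm^2\le5q$, whose moments agree up to order $2q+1$ and differ at order $2q+2$. If $\gamma\in(0,2q+2)$ is not an even integer, then*
$$\big|\mathrm E|Y_+|^\gamma-\mathrm E|Y_-|^\gamma\big|\ge c_\gamma>0,$$
*where $c_\gamma$ does not depend on $q$.*

**Proof.** Take the nodes $z_0=1$ and $z_i=4i^2$, $1\le i\le q$. The weights for Lagrange extrapolation to zero are $w_i=\prod_{l\ne i}z_l/(z_l-z_i)$. Wallis' product gives $0<w_0\le\pi/2$. For $i\ge1$,
$$|w_i|=\frac2{4i^2-1}\,\frac{(q!)^2}{(q-i)!\,(q+i)!}\le\frac2{4i^2-1}.$$
Define a symmetric signed measure $\mu$ on the integers by
$$\mu(g)=g(0)-\sum_{i=0}^qw_i\,\frac{g(\sqrt{z_i})+g(-\sqrt{z_i})}2 .$$
It annihilates polynomials of degree at most $2q+1$, and $\mu(y^{2q+2})=\prod_i(-z_i)\ne0$. Its positive and negative parts have the same mass, which lies in $[1,2]$. Also, $\int y^2d|\mu|\le5q$. Let $Y_\pm$ be distributed according to these two parts, normalized.

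It remains to bound $\mu(|y|^\gamma)$. The interpolation error for $z\mapsto1/(t+z)$ gives
$$\mu\Big(\frac1{t+y^2}\Big)=\frac1t\prod_{i=0}^q(1+t/z_i)^{-1},\qquad t>0.$$
Let $b=\lfloor\gamma/2\rfloor\le q$. For a constant $c\ne0$ depending only on $\gamma$,
$$|y|^\gamma=c\int_0^\infty t^{\gamma/2}\Big\{\frac1{t+y^2}-\sum_{l=0}^b\frac{(-y^2)^l}{t^{l+1}}\Big\}dt.$$
Indeed, the expression in braces equals $(-y^2/t)^{b+1}/(t+y^2)$, so the integral converges and the identity follows by scaling. Applying $\mu$ and using $\sum_i1/z_i<2$, we obtain
$$|\mu(|y|^\gamma)|=|c|\int_0^\infty t^{\gamma/2-1}\prod_{i=0}^q(1+t/z_i)^{-1}dt\ge|c|e^{-2}\int_0^1t^{\gamma/2-1}dt.\qquad\square$$

The next lemma shows that a few coordinates of a sign vector reveal little about its sum beyond the low moments.

**Lemma 4.** *Let $N\ge\max(e^6m,q)$ be even. Let $\Sigma_\pm$ be random even integers with $|\Sigma_\pm|\le\sqrt{Nq}$, whose moments agree up to order $2q+1$. Given $\Sigma_\pm$, let $\epsilon^\pm$ be uniform on the vectors in $\{-1,1\}^N$ with that sum. Then the laws of $\epsilon^+$ and $\epsilon^-$ coincide on any set of at most $2q+1$ coordinates. On any set of $m$ coordinates, their total variation distance is at most $e^{-2q}$.*

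**Proof.** Given the sum $\Sigma$, the expected product of $b$ distinct coordinates is $A_b(\Sigma)/\binom Nb$, where
$$\sum_bA_b(\Sigma)t^b=(1+t)^{(N+\Sigma)/2}(1-t)^{(N-\Sigma)/2}.$$
The coefficient $A_b$ is a polynomial in $\Sigma$ of degree at most $b$. Expected products determine the law of a sign vector, so the first claim follows.

For complex $t$ we have $|1\pm t|^2\le\exp(\pm2\operatorname{Re}t+|t|^2)$. The generating function is therefore bounded in modulus by $\exp(|\Sigma||t|+N|t|^2/2)$. For $b\ge q$, apply Cauchy's estimate on $|t|=\sqrt{b/N}$ and use $\binom Nb\ge(N/b)^b$. This gives
$$|A_b(\Sigma)|\Big/\binom Nb\le(e^3b/N)^{b/2}.$$
By the Cauchy–Schwarz inequality and Parseval's identity on $\{-1,1\}^m$, the squared total variation distance is at most
$$\sum_{b=2q+2}^m\binom mb\Big(\frac{e^3b}N\Big)^b\le\sum_{b\ge2q+2}\Big(\frac{e^4m}N\Big)^b\le e^{-4q}.\qquad\square$$

The last lemma allows us to prescribe the FPCs without changing the extremes. From now on, $R$ is a Pareto variable with $\Pr(R>r)=r^{-\alpha}$ for $r\ge1$.

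**Lemma 5.** *Let $e_1,\dots,e_{j'}$ be orthonormal $C^\infty$ functions with $\int e_j>0$ and $\int e_{j'}>0$. Let $W_\pm$ be random functions with $1/2\le\|W_\pm\|\le2$ and $\|W_\pm\|_s\le A$. Suppose that $W_+$ is independent of $R$, and that $RW_+$ and $RW_-$ have the same mean and covariance. Then there is a law $P_0$ with bounded support such that*
$$P_\pm=\tfrac1{16}\,\mathrm{Law}(RW_\pm)+\tfrac{15}{16}P_0$$
*satisfy Assumptions 1 and 3, with $v_j=e_j$ and $v_{j'}=e_{j'}$, for all large $L$. If $W_-$ is also independent of $R$, then (4) holds, $\Lambda$ has mass at most $L$, and $I(h)=\mathrm Eh(\xi(W_\pm))/16$ for $h\in\{h_f,h_1\}$. The required size of $L$ and the bound on the support depend only on $\alpha,s,\rho,A$ and the $e_l$.*

**Proof.** Consider the group of eight isometries generated by $x\mapsto-x$ and the reflections $x\mapsto x-2\langle x,e_l\rangle e_l$, $l\in\{j,j'\}$. Let $R'$ be a bounded variable, independent of $W_+$, with the same first two moments as $R$. Under $P_\pm$, let the curve be

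- $RW_\pm$ with probability $1/16$;
- $R'UW_+$ with probability $1/16$, for each of the seven nontrivial isometries $U$;
- $c_le_l$ or $-c_le_l$ with probability $1/(4j')$ each, for $1\le l\le j'$.

The mean is zero. The covariance is $\sum_l(c_l^2/2j')\,e_l\otimes e_l+K$, where $K$ is nonnegative, has norm at most $2\mathrm ER^2$, and commutes with both reflections. Hence $e_j$ and $e_{j'}$ are eigenfunctions.

Put $b=2\mathrm ER^2+1$ and choose $c_l^2/2j'=(j'+1-l)b$. By Weyl's inequality, $\lambda_l$ lies in $(j'+1-l)b+[0,b-1]$ for $l\le j'+1$. These intervals are separated by gaps of length one. The eigenvalues of $e_j$ and $e_{j'}$ lie in the $j$th and $j'$th intervals, which proves Assumption 3. Assumption 1 holds because $\|UW_+\|\ge1/2$ and $\|UW_+\|_s$ is bounded.

If $W$ is independent of $R$ and $\|W\|\le2$, then for $r\ge2$ and $g$ as in (4),
$$r^\alpha\mathrm Eg(RW/r)=\mathrm E\int_0^\infty g(tW)\,\alpha t^{-\alpha-1}dt.$$
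Thus, with $\Lambda=\mathrm E[\|W\|^\alpha\delta_{W/\|W\|}]/16$, the left-hand side of (4) vanishes for $r$ above a constant. It is bounded for the remaining $r\ge1$. □

## 5. Proofs of the results of Section 3

We start with the upper bounds. The error of $\hat v_l$ matters only through its inner products with smooth curves, so we bound those directly.

**Proposition 1.** *Uniformly over $P\in\mathcal P$, $l\in\{j,j'\}$ and unit vectors $\theta\in\mathcal K$,*
$$\mathrm E|\langle\theta,\hat v_l-v_l\rangle|\lesssim k^{-1/2}+(\tau^4/k)^{s/(s+1)}.$$

**Proof.** Given $X$ and the first group of points, $X'$ and $X''$ are independent with mean $P_JX$. Therefore $\mathrm E\widehat C=P_JC_uP_J$, where
$$C_u=\mathrm E[F(X/u)\,X\otimes X],\qquad F(x)=\mathrm E[\psi(S(x))\mid G].$$
By Lemma 1, $F$ is bounded and Lipschitz on $\mathcal K$. It equals one for $\|x\|\le1$ and zero for $\|x\|\ge8$.

We first compare $C_u$ with $C$. For a unit vector $y$, put $g(x)=\{1-F(x)\}\langle x,y\rangle^2$. By (1) and (6), $\int g\,d\nu=0$. A radial partition of unity gives $g=\sum_{i\ge0}g_i$, where $g_i$ is supported in $2^i\le\|x\|\le2^{i+2}$ and the functions $4^{-i}g_i(2^i\,\cdot)$ are uniformly bounded and Lipschitz. Applying (4) at level $2^iu$ yields
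$$\Big|\mathrm Eg_i(X/u)-u^{-\alpha}\int g_i\,d\nu\Big|\lesssim4^i(2^iu)^{-\alpha-\rho}.$$
Since $\langle y,(C-C_u)y\rangle=u^2\mathrm Eg(X/u)$, summation over $i$ gives
$$\|C_u-C\|_{\rm op}\lesssim u^{2-\alpha-\rho}\le k^{-1/2}. \tag{8}$$

Next we bound the fluctuations. Let $\mathrm E'$ denote expectation given $X$ and the first group. Lemma 1 and the bound $\|K_J(t,\cdot)\|^2\lesssim J$ give
$$\mathrm E'\|X'\|^2\lesssim\|X\|^2\Big(1+\frac JM\int_0^1 d^{2s}\Big),\qquad\mathrm E'\langle X',y\rangle^2\lesssim\|X\|^2\|y\|^2\quad(y\in L^2).$$
Only curves with $\|X\|\le8u$ contribute to $\widehat C$. By (5), $\mathrm E[\|X\|^41_{\{\|X\|\le8u\}}]\lesssim u^2\le n/k$. Consequently,
$$\mathrm E\|\widehat C-\mathrm E\widehat C\|_{\rm HS}^2\lesssim\frac{1+J^2\tau^4}k,\qquad\operatorname{Var}\langle y,\widehat Cv_l\rangle\lesssim\frac{\|y\|^2}k. \tag{9}$$
Write $P_J^\perp=\mathrm{Id}-P_J$. Taylor's formula gives $\|P_J^\perp x\|\lesssim J^{-s}\|x\|$ on $\mathcal K$, and hence $\|P_J^\perp C\|_{\rm op}\lesssim J^{-s}$. For $\mathcal E=\widehat C-C$, we conclude that
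$$\mathrm E\|\mathcal E\|_{\rm op}^2\lesssim k^{-1}+J^2\tau^4/k+J^{-2s}. \tag{10}$$

Drop the index $l$. Let $A$ be the inverse of $\lambda-C$ on $v^\perp$, with $Av=0$. Assumption 3 gives $\|A\|_{\rm op}\le L$. Together with the standard perturbation bounds for a simple eigenvalue (Hsing and Eubank [8], Chapter 5), it also gives $|\hat\lambda-\lambda|+\|\hat v-v\|\lesssim\|\mathcal E\|_{\rm op}$. Here the sign convention selects the correct sign when $\mathcal E$ is small, and the bound is trivial otherwise. The eigenvalue equation implies
$$\hat v-\langle\hat v,v\rangle v=A\mathcal E\hat v-(\hat\lambda-\lambda)A(\hat v-v).$$
Since $1-\langle\hat v,v\rangle=\|\hat v-v\|^2/2$, we obtain, with $y=A\theta$,
$$\langle\theta,\hat v-v\rangle=\langle y,\mathcal Ev\rangle+O(\|\mathcal E\|_{\rm op}^2). \tag{11}$$
The identities $\lambda v=Cv$ and $\lambda y=\theta-\langle\theta,v\rangle v+Cy$ show that $\|P_J^\perp v\|+\|P_J^\perp y\|\lesssim J^{-s}$. Therefore
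$$\langle y,(C-P_JCP_J)v\rangle=\langle P_J^\perp y,P_J^\perp Cv\rangle+\langle P_J^\perp CP_Jy,P_J^\perp v\rangle=O(J^{-2s}).$$
Combining this with (8)–(11) gives the bound $k^{-1/2}+J^{-2s}+J^2\tau^4/k$. The choice of $J$ completes the proof. □

**Proposition 2.** *For smooth or kinked $f$, uniformly over $\mathcal P$,*
$$\mathrm E|\widehat D_f-D_f|\lesssim r_{n,m}+\sum_{l\in\{j,j'\}}\int\mathrm E|\langle\theta,\hat v_l-v_l\rangle|\,\Lambda(d\theta).$$

**Proof.** Condition on the first half of the sample, so that $V$ is a fixed orthonormal pair. Let $h\in\{h_f,h_1\}$. Consider a curve whose weight $1_G\phi(S(x))$ is nonzero. Then $1\le\|x\|\le8$, so $|\hat\xi(x)|\le8$ and $|x-Qx|\le8Ld^s$.

Let $\mathrm E'$ be as before, and extend $(T_l')$ to an infinite i.i.d. sequence. For every integrable complex function $a$,
$$\mathrm E'\prod_{l\le\mathcal N}\{1+a(T_l')/\vartheta\}=\exp\int_0^1a.$$
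Without its indicator, $Z(\omega)$ would therefore have mean $e^{\mathrm i\omega^\top\hat\xi(x)}$ and absolute second moment
$$\exp\Big\{\vartheta^{-1}\int_0^1(\omega^\top V)^2(x-Qx)^2\Big\}\le e^{\sigma^2|\omega|^2}.$$
Moreover, $\Pr(\mathcal N>M)\le(e\vartheta/M)^M=e^{-M}$. For $|\omega|\le\sqrt\ell/\sigma$, the Cauchy–Schwarz inequality shows that the indicator changes the mean by at most $e^{\ell/2-M/2}\le e^{-M/4}$. Lemma 2 now gives
$$|\mathrm E'\hat h-h(\hat\xi(x))|\lesssim(\sigma/\sqrt\ell)^\beta+e^{-M/4}. \tag{12}$$
By Minkowski's inequality, splitting the integral at $|\omega|=1/\sigma$,
$$(\mathrm E'\hat h^2)^{1/2}\le\int_{|\omega|\le\sqrt\ell/\sigma}e^{\sigma^2|\omega|^2/2}|H(\omega)|\,d\omega\lesssim1+\sigma^\beta k^{1/4}. \tag{13}$$

Since $\int|V|^2=2$, Jensen's inequality and Lemma 1 give $\mathrm E\sigma^{2\beta}\lesssim\tau^{2\beta}$. The weight is bounded by a multiple of $1_{\{\|X\|\ge u\}}$. This indicator is independent of $\sigma$ and has mean $\lesssim u^{-\alpha}$. Define
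$$g(x)=\mathrm E[1_G\phi(S(x))]\,h(\hat\xi(x)),\qquad x\in\mathcal K.$$
From (12) and (13),
$$|\mathrm E\widetilde I(h)-u^\alpha\mathrm Eg(X/u)|\lesssim(\tau/\sqrt\ell)^\beta+e^{-M/4}\lesssim r_{n,m},$$
$$\{\operatorname{Var}\widetilde I(h)\}^{1/2}\lesssim k^{-1/2}+\tau^\beta k^{-1/4}\lesssim r_{n,m}.$$

By Lemma 1, $g$ is bounded and Lipschitz, and it vanishes for $\|x\|\le1$. Thus (4) gives $u^\alpha\mathrm Eg(X/u)=\int g\,d\nu+O(k^{-1/2})$. Homogeneity of $h$ removes the random scale $S(\theta)$ exactly:
$$\int g\,d\nu=\int h(\hat\xi(\theta))\,\mathrm E\Big[1_G\int_0^\infty\phi(rS(\theta))\frac{\alpha\,dr}r\Big]\Lambda(d\theta)=\kappa\int h(\hat\xi(\theta))\,\Lambda(d\theta),$$
where $\kappa=\alpha\Pr(G)\int\phi(r)\,dr/r\asymp1$.

The function $h$ is Lipschitz on the unit disc, so replacing $\hat\xi$ by $\xi$ costs at most a multiple of $\sum_l\int|\langle\theta,\hat v_l-v_l\rangle|\,\Lambda(d\theta)$. Finally, $\widehat D_f$ is bounded and $\kappa I(h_1)\gtrsim1$, so
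$$|\widehat D_f-D_f|\lesssim|\widetilde I(h_f)-\kappa I(h_f)|+|\widetilde I(h_1)-\kappa I(h_1)|.$$
Taking expectations completes the proof. □

We turn to the lower bounds. For $a\in\mathbb S$, write $w_a=a_1e_j+a_2e_{j'}$.

**Proposition 3.** *Let $f$ be continuous and nonconstant, and let $q$ be an integer with $1\le q\le(\alpha+2)m$. In each case below there are $P_\pm\in\mathcal P$ with the same $v_j,v_{j'}$, such that $P_+^{(m)}$ and $P_-^{(m)}$ are within $e^{-2q}$ in total variation and coincide if $m\le2q+1$. The values $D_\pm=D_f(P_\pm)$ satisfy:*

*(a) $|D_+-D_-|\gtrsim(m^{2s+1}q)^{-\alpha/2}$, if $\alpha<2q+2$ is not an even integer;*

*(b) $D_+\ne D_-$, if $\alpha=2q+2$;*

*(c) $|D_+-D_-|\gtrsim(m^{2s+1}q)^{-1/2}$, if $f$ is kinked.*

**Proof.** Let $a,b\in\mathbb S$ be specified below. Choose orthonormal $C^\infty$ functions $e_0,\dots,e_{j'}$ such that $[e_j,e_{j'}]^\top=b$ on $[0,1/10]$ and $e_j,e_{j'}$ have positive integrals. Orthonormality and the signs of the integrals can be arranged on the rest of the interval.

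Take $Y_\pm$ from Lemma 3. Put $B=\lceil\sqrt{m/q}\,\rceil$ and $\Sigma_\pm=2BY_\pm$. Let $N=Km$, where $K$ is an even constant so large that $N\ge\max(e^6m,q)$ and $4Bq\le\sqrt{Nq}$. Lemma 4 provides sign vectors $\epsilon^\pm$. Fix $\chi\in C_c^\infty(0,1)$ with $\int\chi=10$, and set
$$\zeta_\pm(t)=\eta N^{-s}\sum_{l=1}^N\epsilon_l^\pm\,\chi(10Nt-l+1).$$
The summands have disjoint supports in $[0,1/10]$, so $\|\zeta_\pm\|_s\le1/2$ for a sufficiently small constant $\eta\in(0,1)$. The vector of inner products of $\zeta_\pm$ with $e_j,e_{j'}$ is $\delta Y_\pm b$, where
$$\delta=2\eta BN^{-s-1}\asymp(m^{2s+1}q)^{-1/2},\qquad2q\delta\le\eta. \tag{14}$$

Let $w$ be $e_0$ or $w_a$, as specified below. Independently of $R$, let $W_\pm$ equal $w_a$ or $w+\zeta_\pm$, each with probability $1/2$. By Lemma 4, their first two moments agree. Lemma 5 yields laws $P_\pm$ with $I(h_1)\ge1/32$, so $P_\pm\in\mathcal P$. Given the design, $R$ and the mixture component, the observed values involve at most $m$ signs. The claims about $P_\pm^{(m)}$ thus follow from Lemma 4.

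For (a) and (b), take $w=e_0$ and any $b$. Put $\bar f=\{f(b)+f(-b)\}/2$, and choose $a$ with $f(a)\ne\bar f$. By (2) and the symmetry of $Y_\pm$,
$$D_\pm=\frac{f(a)+\bar fA_\pm}{1+A_\pm},\qquad A_\pm=\delta^\alpha\,\mathrm E|Y_\pm|^\alpha\le1.$$
Hence $|D_+-D_-|\ge|f(a)-\bar f|\,|A_+-A_-|/4$, and Lemma 3 gives both claims.

For (c), let $a$ be a point where the derivative of $f$ jumps. Take $b\perp a$ and $w=w_a$. For some $c\ne0$ and all $|t|\le1$,
$$\tfrac12\{h_f(a+tb)+h_f(a-tb)\}=f(a)+c|t|+O(t^2),\qquad1\le h_1(a+tb)=1+O(t^2).$$
Since $\mathrm EY_\pm^2\le5q$, it follows that
$$D_\pm=f(a)+\tfrac12c\,\delta\,\mathrm E|Y_\pm|+O(\delta^2q).$$
By (14), the remainder is $O(\eta\delta)$, with a constant that does not depend on $\eta$. Lemma 3 with $\gamma=1$ gives the claim once $\eta$ is small enough. □

The next bound adapts the argument of Hall and Welsh [7]. We use the two-point inequality, see Chapter 2 of Tsybakov [21]: the maximal risk is at least $|D_+-D_-|(1-\mathrm{TV})/2$, where $\mathrm{TV}$ is the total variation distance between the laws of the two samples.

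**Proposition 4.** *For continuous nonconstant $f$, the minimax risk is $\gtrsim k^{-1/2}$, even if the curves are completely observed and $v_j,v_{j'}$ are known.*

**Proof.** Fix functions $e_l$ as in Lemma 5, and choose $a,a'$ with $f(a)\ne f(a')$. Take a bounded function $\chi$ that vanishes on $[0,1]$, equals one on $[2,\infty)$, and satisfies $\int\chi(r)r^{l-\alpha-1}dr=0$ for $l=1,2$. Let $W_\pm$ take values in $\{w_a,w_{a'}\}$, with
$$\Pr(W_+=w_a\mid R)=\tfrac12,\qquad\Pr(W_-=w_a\mid R)=\tfrac12+\eta u^{-\rho}\chi(R/u),$$
where $\eta$ is a small constant. The first two moments of $RW_\pm$ agree, so Lemma 5 supplies laws $P_\pm$. Relation (4) for $P_+$ follows as in that lemma.

For $P_-$, let $16\Lambda$ put masses $1/2+\eta u^{-\rho}$ and $1/2-\eta u^{-\rho}$ on $w_a$ and $w_{a'}$. Beyond the support of $P_0$, the left-hand side of (4) vanishes for $r\ge2u$ and is $\lesssim u^{-\rho}\lesssim r^{-\rho}$ for $r<2u$. It is bounded for the remaining $r$. Thus $P_\pm\in\mathcal P$.

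The chi-square divergence of $P_-$ from $P_+$ is $\lesssim\eta^2u^{-2\rho-\alpha}=\eta^2/n$. For small $\eta$, the two samples are therefore within $1/2$ in total variation. Since $|D_+-D_-|=\eta k^{-1/2}|f(a)-f(a')|$, the claim follows. □

**Proof of Theorem 2.** (i) Apply Proposition 3(a) or (c) with $q=\lceil\alpha\rceil+\min(m,\lceil\log n\rceil)$. The laws of the two samples either coincide or are within $ne^{-2q}\le1/3$ in total variation. Together with Proposition 4, this gives
$$\mathcal R_{n,m}\ge\mathcal R^\circ_{n,m}\gtrsim r_{n,m}.$$
Proposition 2 with $\hat v_l=v_l$ gives $\mathcal R^\circ_{n,m}\lesssim r_{n,m}$.

For unknown FPCs, Propositions 1 and 2 add the term $(\tau^4/k)^\gamma$, where $\gamma=s/(s+1)$. The condition $s>\beta/(\beta+4)$ is equivalent to $1-2\gamma<4\gamma/\beta$. Choose $t\in(0,1)$ between these two numbers. Then $4\gamma\ge t\beta$ and $\gamma>(1-t)/2$, so
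$$(\tau^4/k)^\gamma\lesssim\big\{\tau^\beta(\log n)^{-\beta/2}\big\}^t\,(k^{-1/2})^{1-t}\le r_{n,m}.$$

(ii) The lower bound is Proposition 4. For even $\alpha$, both $h_f(z)=z_1z_2|z|^{\alpha-2}$ and $h_1$ are homogeneous polynomials of degree $\alpha$. The FPCs are bounded, since $v_l=Cv_l/\lambda_l$. For each of these two functions $h$, there is thus a known bounded kernel $B_h$ such that
$$h(\xi(x))=\mathrm E\Big[B_h(T_1,\dots,T_\alpha)\prod_{l\le\alpha}x(T_l)\Big].$$
Using only the first $\alpha$ design points of a curve, set
$$U(x)=\phi\Big(\max_{l\le\alpha}|x(T_l)|/L\Big)B_h(T_1,\dots,T_\alpha)\prod_{l\le\alpha}x(T_l).$$
This statistic is bounded, is Lipschitz in the observed values, and vanishes for $x\in\mathcal K$ with $\|x\|\le1$. Hence (4) applies to a multiple of $g(x)=\mathrm EU(x)$. By homogeneity, $\int g\,d\nu=\alpha I(h)\int\phi(r)\,dr/r$. By (4) and (5), the average $u^\alpha n^{-1}\sum_iU(X_i/u)$ estimates this quantity with bias $\lesssim u^{-\rho}=k^{-1/2}$ and variance $\lesssim u^\alpha/n=1/k$. The clipped ratio of the two averages has risk $\lesssim k^{-1/2}$. □

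**Proof of Theorem 1.** Proposition 3 with $q=\lceil\alpha\rceil+m$ gives (ii) and the lower bounds in (iii). If $\alpha$ is even and $m<\alpha$, then Proposition 3(b) with $q=\alpha/2-1$ shows that the EDM is not identified.

Since $m\ge2$, the law $P^{(m)}$ determines $\mathrm E[X(t)X(t')]$ for almost all $(t,t')$. It therefore determines $v_j$ and $v_{j'}$. The two-point inequality then gives $\Delta_m(f)\le2\mathcal R^\circ_{n,m}(f)$ for every $n$. Letting $n\to\infty$ in Theorem 2 proves the upper bound in (iii) and the remaining part of (i). □

**Proof of Corollary 1.** Proposition 4 gives the lower bound for complete curves. Complete curves can be sampled at arbitrarily many random points, so Theorem 2 gives the matching upper bound. Finally, $r_{n,m}=O(k^{-1/2})$ if and only if $m^{2s+1}\min(m,\log n)/k^{1/\beta}$ is bounded away from zero. Since $k$ is a positive power of $n$, both this condition and the stated one force $m\ge\log n$ for large $n$. They are therefore equivalent. □
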